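\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{\bf Distributed testing of general hypotheses and estimation of smooth functionals in high-dimensional Gaussian models with $b$-bit communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ observations from $N_d(\mu,I_d)$ are divided over $m$ machines, each of which may communicate $b\le d$ bits, with unrestricted interaction. We show that the squared separation needed to test two hypotheses about $\mu$ is, in the worst case over the hypotheses, of the order $d(m\wedge d/b)/n$. Thus a yes-or-no question can be as hard as estimating the whole signal, even if the null hypothesis is convex.

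For $m$ at least a multiple of $\log n$ and every $s>1$, we also characterize when all $s$-smooth functionals can be estimated at the rate $n^{-1/2}$ over the unit ball. For such $m$ we find the minimax rate itself if $s\le5$, and for every $s$ if $m=n$, $m\le n/d$ or $m\ge(d/b)^2$. The main tool is a covering lemma that holds for all protocols simultaneously.
\end{abstract}

\section{Introduction}

When a dataset is stored on many machines, moving it can be more expensive than analysing it. One would then like to know how much has to be communicated to answer a given statistical question. Often the parameter is high-dimensional but the answer is small: a decision between two hypotheses, or a single real number. It is natural to hope that small answers are cheap.

The benchmark for such questions is the distributed normal-means model. Machine $j\in\{1,\dots,m\}$ observes
\begin{equation}\label{model}
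X^{(j)}=\mu+\sqrt{\frac mn}\,Z^{(j)},
\end{equation}
with $\mu\in\R^d$ and independent $Z^{(j)}\sim N_d(0,I_d)$, and may communicate $b\le d$ bits. Estimation of the entire vector is well understood \cite{zhang,braverman,how,barnes,caiwei}. Two error levels play a role:
\begin{equation}\label{scales}
\lambda=\sqrt{\frac{dm}{n}}\qquad\text{and}\qquad\delta=\frac{d}{\sqrt{nb}}.
\end{equation}
The first is the Euclidean error of one machine working alone. The second is the error that the machines reach together, if $mb\ge d$ and $\mu$ has been located to within $\lambda$.

For testing, the theory has concentrated on the simple null hypothesis $\mu=0$. Szab\'o, Vuursteen and van Zanten \cite{svz1} found the detection threshold for one bit per machine, one round and a public coin; see also \cite{act}. They treated general $b$ in \cite{svz2}, where the squared threshold is shown to be of the order $\sqrt{d(m\wedge d/b)}/n$. Unequal machines and limited shared randomness are considered in \cite{cn}, and interaction for discrete distributions in \cite{aclst}. Lower bounds are also known for particular scalar targets, such as a Hamming distance or a correlation between two parties \cite{cr,hlps}, and the quadratic functional of a density under local privacy \cite{brs}.

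Detecting a signal is therefore much easier than estimating it. We ask whether this is a general feature of questions with small answers, or a special property of the hypothesis $\mu=0$. Any question can be approached in two obvious ways. The machines can estimate $\mu$ separately and vote on the answer, or they can estimate $\mu$ jointly and compute the answer afterwards. The better of the two has resolution $\eps=\lambda\wedge\delta$, that is,
\begin{equation}\label{eps}
\eps^2=\frac dn\Big(m\wedge\frac db\Big).
\end{equation}
Our first result is that in general nothing better exists. For all $n,m,d$ and $b$, any two hypotheses separated by a large multiple of $\eps$ can be tested. On the other hand, there is a convex null hypothesis that no interactive protocol can test at a small multiple of $\eps$. With $b=1$ and $m=n$, testing this hypothesis at separation $\rho\le1$ takes $d^2/\rho^2$ observations, up to constants. This is as many as estimation takes. Testing $\mu=0$ takes only $d/\rho^2$.

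Our second result concerns functionals $F(\mu)$ of H\"older smoothness $s$. Without communication constraints this problem goes back to Ibragimov, Nemirovski and Khasminskii \cite{ink,nem}. Koltchinskii and Zhilova \cite{kz} showed that the worst-case rate is $n^{-1/2}+(d/n)^{s/2}$ for $d\le n$. In the distributed setting with $\eps\le1$ we prove the lower bound
\begin{equation}\label{rate}
\frac1{\sqrt n}+\frac{\sqrt{d\,(m\wedge(d/b)^2)}}{n}+\eps^s .
\end{equation}
If $m$ exceeds a multiple of $\log n$, we attain this bound for all $s\le5$. We attain it for every $s$ when $m=n$, $m\le n/d$ or $m\ge(d/b)^2$. In the remaining case our upper bound has additional terms, and we do not know whether they are necessary. They do not affect the condition for $\sqrt n$-consistency, which we obtain for every $s>1$.

The last term of \eqref{rate} has the elbow at $m=d/b$ that is familiar from \cite{svz1,svz2}. The middle term has a second elbow at $m=(d/b)^2$, and it does not improve with smoothness. For example, with one observation and one bit per machine, all $s$-smooth functionals can be estimated at the parametric rate if and only if
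\[
n\gtrsim d^{\max\{3,\;2s/(s-1)\}}.
\]
The non-distributed condition is $n\gtrsim d^{s/(s-1)}$. Interaction is essential here. If $n\le dm$, one-round protocols need $b\asymp d$ to reach the parametric rate, whatever the smoothness.

Our starting point for the lower bounds is Lemma 2 of \cite{svz1}. It bounds the information about the hypothesis by a local testing term plus an estimation term, and is useful as long as the transcript carries less than about one bit on $\mu$. We have to allow a multiple of $d$ bits, far more than the length of the answer. A bound on the mutual information cannot suffice by itself in that range. Nor can we follow \cite{kz}, where $d$ functionals are estimated from the same data, because running $d$ protocols multiplies the budget by $d$.

Instead we show that a prior can be replaced by a sparse random sample from it without \emph{any} protocol noticing. Two independent samples then give indistinguishable, well-separated hypotheses. For one fixed channel this is the soft covering lemma \cite{wyner,hv}, and sparse random sets that fool a class of tests appear in \cite{gk}. The difficulty is that the protocol is chosen after the sample, and has up to $2^{mb}$ transcripts, which can far exceed the sample size. We overcome this by applying the contraction principle to the likelihood of a single transcript. The middle term of \eqref{rate} comes from a van Trees inequality in a direction that depends on the transcript and is constructed by optimal transport.

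Section \ref{sec:setting} fixes the setting. Section \ref{sec:main} states the results and derives the interactive lower bounds from four lemmas. The protocols are analysed in Section \ref{sec:upper} and the four lemmas are proved in Section \ref{sec:lemmas}. Section \ref{sec:one} treats one-round protocols.

\section{Problem setting and notation}\label{sec:setting}

We consider the model \eqref{model} with $1\le m\le n$ and $1\le b\le d$. The machines share a public coin $U$, independent of the data, and may also use local randomness.

In a \emph{protocol} the machines write bits, one at a time, on a board that all can read. The board and $U$ determine who writes next, or that the protocol stops. A bit may depend on the board, on $U$, and on the data and randomness of the machine that writes it. No machine writes more than $b$ bits. The final content of the board is the transcript $Y$, and a distributed test or estimator is a function of $(Y,U)$. A protocol has \emph{one round} if the bits of each machine do not depend on those of the others. The tests of \cite{svz1} are the one-round tests with $b=1$.

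For $\Theta_0,\Theta_1\subset\R^d$ the testing risk is
\[
\mathcal R(\Theta_0,\Theta_1)=\inf_T\Big[\sup_{\mu\in\Theta_0}P_\mu(T=1)+\sup_{\mu\in\Theta_1}P_\mu(T=0)\Big],
\]
where the infimum is over all distributed tests.

For $s>0$ put $r=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the $r$ times differentiable $F:\R^d\to\R$ such that, for all $x$ and $x'$,
\[
\|F^{(k)}(x)\|\le1\quad(0\le k\le r),\qquad \|F^{(r)}(x)-F^{(r)}(x')\|\le\|x-x'\|^{s-r}.
\]
The norm of a multilinear form is its largest absolute value on unit vectors. Following \cite{kz}, we study
\[
\mathcal E_s=\sup_{F\in\mathcal F_s}\ \inf_{\hat F}\ \sup_{\|\mu\|\le1}\big(E_\mu(\hat F-F(\mu))^2\big)^{1/2},
\]
where the infimum is over all distributed estimators. The protocol may be tailored to $F$. We write $\mathcal E_s^{\rm one}$ if only one-round protocols are allowed.

\subsection{Notation}
Throughout, $\sigma^2=m/n$, and $\lambda,\delta,\eps$ are as in \eqref{scales} and \eqref{eps}. Constants denoted by $c$ or $C$, or hidden in $\lesssim$ and $\asymp$, never depend on $n,m,d,b$. They may depend on $s$, on the level $\alpha$ and on the order of a moment. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_p=(\E\|V\|^p)^{1/p}$. Logarithms are natural and $I(\cdot\,;\cdot)$ denotes mutual information.

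In the lower bounds we condition on all public and local randomness, so it suffices to consider \emph{deterministic} protocols. There we also divide the data by $\sigma$ and write $\theta=\mu/\sigma$, so that $X^{(j)}\sim N_d(\theta,I_d)$. We put $\Pi_\tau=N_d(0,\tau I_d)$, and write $P^Y_\Pi$ for the law of $Y$ when $\theta\sim\Pi$.

\section{Main results}\label{sec:main}

\subsection{Lower bound for general hypotheses}

\begin{theorem}\label{thm:test}
For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for all $n,m,d,b$ and $0<\rho\le c_\alpha\eps$. There are finite sets $\Theta_0,\Theta_1\subset\{\|\mu\|\le4\rho\}$, whose points are pairwise at least $\rho$ apart, such that
\[
\dist(\Theta_1,\operatorname{conv}\Theta_0)\ge\rho\qquad\text{and}\qquad\mathcal R(\Theta_0,\Theta_1)>\alpha .
\]
\end{theorem}

In particular, the convex hypothesis $\mu\in\operatorname{conv}\Theta_0$ cannot be tested at separation $\rho$. The sets are obtained by a random construction.

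We use three lemmas. The first combines the Fisher information bound of \cite{barnes} with the logarithmic Sobolev inequality, in the manner of \cite{aras}.

\begin{lemma}\label{lem:info}
For every deterministic protocol and every $\theta$, the Fisher information matrix of $Y$ has trace at most $2mb$. If $\theta\sim\Pi_\tau$, then $I(\theta;Y)\le\tau mb$.
\end{lemma}

The second lemma is the main step, and it does not depend on Gaussianity. Let the local observations be independent draws from an arbitrary density $p_\theta$, relative to a $\sigma$-finite measure $\nu$ on a standard Borel space. For a prior $\Pi$ define
\[
\kappa=\int\Big(\int p_\theta^2\,d\Pi(\theta)\Big)^{1/2}d\nu\ \ge1 .
\]
The quantity $2\log\kappa$ is a R\'enyi version of the information about $\theta$ that is available to one machine.

\begin{lemma}[Uniform covering]\label{lem:cover}
Let $\Pi^N$ be the empirical measure of $N$ independent draws from $\Pi$. Let $M>1$ and $0<\zeta\le1$. There is a function $\Delta\ge0$ of these draws, with
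\begin{equation}\label{EDelta}
\E\Delta\le\frac{2M}{\sqrt N}\Big(\log M+\frac{2\kappa m^22^b}{\zeta}\Big),
\end{equation}
such that, simultaneously for all deterministic protocols,
\begin{equation}\label{cover}
\|P^Y_\Pi-P^Y_{\Pi^N}\|_{TV}\le\frac{I(\theta;Y)+1}{\log M}+2\zeta+\Delta .
\end{equation}
The mutual information is computed under $\theta\sim\Pi$.
\end{lemma}

Apart from the terms $b$ and $\log m$, the lemma asks $\log N$ to dominate two quantities: what one machine knows about $\theta$, and what the transcript knows. These correspond to the two strategies in the introduction. In the Gaussian model the conditions on $b$ and $m$ can be removed.

\begin{lemma}\label{lem:gauss}
For every $\zeta\in(0,1)$ there are $c>0$ and $d_0$ with the following property. If $d\ge d_0$, $N=\lfloor e^{d/200}\rfloor$ and $0<\tau\le c\,(1\wedge\frac d{mb})$, then with probability at least $3/4$ all deterministic protocols satisfy
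\[
\|P^Y_{\Pi_\tau}-P^Y_{\Pi_\tau^N}\|_{TV}\le4\zeta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $G_1,\dots,G_{2N}$ be independent standard normal vectors, with $N=\lfloor e^{d/200}\rfloor$. Chernoff's method gives
\[
\Pr(\|G_1\|^2\notin[d/2,2d])\le2e^{-0.09d},\qquad
\Pr(\langle G_1,G_2\rangle>d/4)\le e^{-0.03d}.
\]
Hence, with probability tending to one as $d\to\infty$,
\begin{equation}\label{geometry}
d/2\le\|G_i\|^2\le2d,\qquad\langle G_i,G_k\rangle\le d/4\qquad\text{for all }i\ne k .
\end{equation}
Put $\zeta=(1-\alpha)/9$ and define $\tau$ by $\rho^2=\sigma^2\tau d/8$. Since $\eps^2=\sigma^2d\,(1\wedge\frac d{mb})$, Lemma \ref{lem:gauss} applies if $c_\alpha$ is small. For $d$ above a constant $d_1(\alpha)$ we can therefore fix a realization for which \eqref{geometry} holds and both halves of $(\sqrt\tau G_i)_{i\le2N}$ satisfy the conclusion of that lemma.

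Let $\Theta_0$ and $\Theta_1$ be the two halves of $(\sigma\sqrt\tau G_i)_{i\le 2N}$. The uniform priors on these sets give transcript laws within $8\zeta$ of each other, for every protocol. Thus $\mathcal R(\Theta_0,\Theta_1)\ge1-8\zeta>\alpha$.

By \eqref{geometry} the points have norm at most $4\rho$ and mutual distances at least $2\rho$. If $i>N$ and $x\in\operatorname{conv}\{G_1,\dots,G_N\}$, then
\[
\|G_i-x\|\ge\frac{\langle G_i-x,G_i\rangle}{\|G_i\|}\ge\|G_i\|-\frac d{4\|G_i\|}\ge\sqrt{d/8},
\]
which gives the separation from the convex hull.

For $d\le d_1$ take $\Theta_0=\{0\}$ and $\Theta_1=\{\rho e_1\}$. The total variation distance between the laws of the full data is at most $\sqrt n\rho/2\le c_\alpha d_1/2$. This is below $1-\alpha$ for small $c_\alpha$.
\end{proof}

\subsection{Lower bound for smooth functionals}

For $k\ge1$ define
\begin{equation}\label{tk}
t_k=\frac1{\sqrt d}\min\Big\{\frac{\lambda^k}{\sqrt m},\ \delta^k\Big\}.
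\end{equation}
Then $t_1=n^{-1/2}$, and $t_2$ is the middle term of \eqref{rate}.

\begin{theorem}\label{thm:lower}
For every $s>0$ and all $n,m,d,b$,
\[
\mathcal E_s\gtrsim1\wedge\big(n^{-1/2}+t_2+\eps^s\big).
\]
\end{theorem}

The term $t_2$ is caused by a bilinear functional.

\begin{lemma}\label{lem:bilinear}
Let $d$ be even and $\theta=(\theta',\theta'')\sim\Pi_\tau$, with $\theta',\theta''\in\R^{d/2}$. Suppose that $\tau\le\frac{d}{4mb}\wedge\frac1{\sqrt m}$. Then every distributed estimator $\hat Q$ satisfies
\[
\E\big(\hat Q-\langle\theta',\theta''\rangle\big)^2\ge\tau^2d/232 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Theorem \ref{thm:test} with $\alpha=1/2$ and $\rho=(c_{1/2}\eps)\wedge\frac14$. Fix a smooth function $\psi$ supported in $[-1/9,1/9]$ with $\psi(0)=1$, and put
\[
F(\mu)=c\rho^s\sum_{v\in\Theta_1}\psi\big(\|\mu-v\|^2/\rho^2\big).
\]
The summands have disjoint supports, so $\|F^{(k)}\|\lesssim c\rho^{s-k}$ for $k\le r+1$, uniformly in $d$. It follows that $F\in\mathcal F_s$ for small $c$. The functional vanishes on $\Theta_0$ and equals $c\rho^s$ on $\Theta_1$. Thresholding an estimator at $c\rho^s/2$ gives a test, and hence $\mathcal E_s\gtrsim1\wedge\eps^s$. We may now assume that $\eps\le1$.

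The term $n^{-1/2}$ follows from the two-point argument for a multiple of $\sin\mu_1$, with the points $0$ and $n^{-1/2}e_1$. It dominates $t_2$ if $d=1$.

For $d\ge2$ we may assume that $d$ is even. Otherwise we set the last coordinate of $\mu$ to zero and treat its observations as local randomness. After a smooth radial cut-off, a constant multiple of $\langle\mu',\mu''\rangle$ agrees on the unit ball with a member of $\mathcal F_s$. Choose an absolute constant $K\ge1$ such that $\E[(\chi_d^2)^2;\chi_d^2>Kd]\le1/500$ for all $d$. Put
\[
\tau=\frac1{4K}\Big(\frac d{mb}\wedge\frac1{\sqrt m}\Big).
\]
On the ball $\|\theta\|^2\le K\tau d$ we have $\|\mu\|\le\eps\le1$.

Truncate an estimator of $\langle\theta',\theta''\rangle$ at $\pm K\tau d/2$. This does not increase its error on that ball, and outside the ball the error is at most $\|\theta\|^2$. The outside therefore contributes at most $\tau^2/500$ to the Bayes risk. By Lemma \ref{lem:bilinear}, the maximal mean squared error on the ball is at least $\tau^2d/500$. In the original units this gives $\mathcal E_s\gtrsim\sigma^2\tau\sqrt d\asymp t_2$.
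\end{proof}

\subsection{Protocols and matching upper bounds}

\begin{theorem}\label{thm:upper}
\begin{enumerate}[(a)]
\item For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all $n,m,d,b$ and all $\Theta_0,\Theta_1\subset\R^d$ with $\dist(\Theta_0,\Theta_1)\ge C_\alpha\eps$, we have $\mathcal R(\Theta_0,\Theta_1)\le\alpha$.
\item For every $s>0$ there is $C_s$ such that, if $m\ge C_s\log(2n)$,
\[
\mathcal E_s\lesssim1\wedge\Big(n^{-1/2}+\sum_{2\le k<s}t_k+\eps^s\Big).
\]
\end{enumerate}
The protocols use at most four rounds, and each machine sends at most one message.
\end{theorem}

Part (a) and Theorem \ref{thm:test} identify $\eps$ as the worst-case testing threshold. Some condition on $m$ is needed in part (b), since specifying a number with precision $n^{-1/2}$ takes of the order $\log n$ bits.

For $mb\lesssim d$ our protocol averages bias-corrected local estimates. For $mb\gtrsim d$ the machines first agree on a rough location of $\mu$ and compute a joint pilot estimate. They then estimate the terms of the Taylor expansion of $F$ around the pilot. The term of order $k$ can be obtained by voting or by joint estimation, and these two methods give the two expressions in \eqref{tk}.

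\begin{corollary}\label{cor}
Suppose that $m\ge C_s\log(2n)$.
\begin{enumerate}[(a)]
\item If $s\le5$, or $m\le n/d$, or $m\ge(d/b)^2$, or $m=n$, then
\[
\mathcal E_s\asymp1\wedge\big(n^{-1/2}+t_2+\eps^s\big).
\]
\item Fix any $s>1$ and let $m,d,b$ depend on $n\to\infty$. Then $\mathcal E_s=O(n^{-1/2})$ if and only if
\[
\Big(d\Big(m\wedge\frac db\Big)\Big)^{s/(s-1)}+d\Big(m\wedge\frac{d^2}{b^2}\Big)=O(n).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We may assume that $\eps\le1$, and have to bound $t_k$ for $k\ge3$. We always have $t_k\le\lambda^{k-1}n^{-1/2}$. This settles the case $\lambda\le1$, that is, $m\le n/d$.

Otherwise $\eps=\delta\le1$ and $t_k\le\delta^3/\sqrt d$. Since $\delta/d\le n^{-1/2}$, this is at most $(\delta^5n^{-1/2})^{1/2}$, which settles $s\le5$. If $m\ge(d/b)^2$, then $t_2=\delta^2/\sqrt d\ge t_k$. Finally, $m=n$ and $\delta\le1$ imply $m\ge(d/b)^2$.

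(b) The condition says that $\eps^s+t_2=O(n^{-1/2})$, so it is necessary by Theorem \ref{thm:lower}. Conversely, $t_2\lesssim n^{-1/2}$ implies that $\lambda\lesssim1$ or $\delta\lesssim\sqrt{b/d}$. In both cases $t_k\lesssim n^{-1/2}$ for every $k<s$.
\end{proof}

For $s>5$ and $n/d<m<(d/b)^2$ the terms $t_k$ with $k\ge3$ can dominate the upper bound. We have not proved matching lower bounds for these terms.

Our last result returns to the one-round architecture of \cite{svz1}, in the case that each machine has at most $d$ observations.

\begin{theorem}\label{thm:one}
Let $s>0$, $n\le dm$ and $m\ge C_s\log(2n)$. Then
\[
\mathcal E_s^{\rm one}\asymp1\wedge\Big(\sqrt{\frac d{nb}}+\Big(\frac{d^2}{nb}\Big)^{s/2}\Big).
\]
\end{theorem}

This is the non-distributed rate with $n$ replaced by $nb/d$. If the condition of Corollary \ref{cor}(b) also holds, interaction reduces the error by a factor of the order $\sqrt{d/b}$.

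\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{Building blocks}

Let $S$ be a public standard Cauchy variable. From the bit $1\{S<x\}$ everyone can compute
\[
Q(x)=\pi(1+S^2)\big(1\{S<x\}-1\{S<0\}\big).
\]
Direct integration gives, for $p\ge1$,
\begin{equation}\label{quant}
\E Q(x)=x,\qquad\E|Q(x)|^p\lesssim1+|x|^{2p-1}.
\end{equation}
Each use of $Q$ below has its own independent $S$.

We call $\hat\mu$ an \emph{$h$-estimate} if $\E\hat\mu=\mu$ and $\|\langle a,\hat\mu-\mu\rangle\|_p\lesssim h/\sqrt d$ for all unit vectors $a$ and all $p\ge2$. Minkowski's inequality then gives $\|\hat\mu-\mu\|_p\lesssim h$. With local randomness, a machine can turn its observation into $r+1$ independent $N_d(\mu,(r+1)\sigma^2I_d)$ vectors. These are $\lambda$-estimates.

\begin{lemma}\label{lem:vector}
Suppose that $\ell\asymp m$ machines know a point $q$ with $\|q-\mu\|\le23\lambda$. In one round they can produce a $\delta$-estimate that is a function of $q$, $U$ and their messages.
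\end{lemma}

\begin{proof}
Let $x_j=(X^{(j)}-q)/\sigma$, so that $\|x_j\|_p\lesssim\sqrt d$. With independent public uniform unit vectors $u_{ji}$, put
\[
\hat\mu=q+\frac{\sigma}{\ell b}\sum_{j\le\ell}\sum_{i\le b}d\,u_{ji}\,Q(\langle u_{ji},x_j\rangle).
\]
Given the data, the summands are independent with means $x_j$. By \eqref{quant} and the Cauchy--Schwarz inequality, their inner products with a unit vector $a$ have $L_p$-norm $\lesssim\sqrt d$. The Marcinkiewicz--Zygmund inequality now yields
\[
\|\langle a,\hat\mu-\mu\rangle\|_p\lesssim\sigma\sqrt{d/(\ell b)}+\sigma/\sqrt\ell\lesssim\delta/\sqrt d.\qedhere
\]
\end{proof}

Next we record the bias correction by Taylor expansion with independent estimates; compare \cite{nem,kl}.

\begin{lemma}\label{lem:taylor}
Let $F\in\mathcal F_s$ and let $\hat\mu_0,\dots,\hat\mu_r$ be independent $h$-estimates. For $1\le k\le r$ put
\[
a_k=F^{(k)}(\hat\mu_0)[\mu-\hat\mu_0,\dots,\mu-\hat\mu_0],\qquad
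\hat a_k=F^{(k)}(\hat\mu_0)[\hat\mu_1-\hat\mu_0,\dots,\hat\mu_k-\hat\mu_0].
\]
Then $\E[\hat a_k\mid\hat\mu_0]=a_k$ and
\[
\|\hat a_k-a_k\|_3\lesssim\frac{h^k}{\sqrt d},\qquad
\Big\|F(\mu)-F(\hat\mu_0)-\sum_{k=1}^r\frac{a_k}{k!}\Big\|_3\lesssim h^s .
\]
\end{lemma}

\begin{proof}
The first claim follows from multilinearity and the last from Taylor's theorem. For the second, replace $\hat\mu_1,\dots,\hat\mu_k$ by $\mu$ one at a time. The $i$th difference has the form $\langle w,\hat\mu_i-\mu\rangle$, where $w$ is independent of $\hat\mu_i$ and $\|w\|_3\lesssim h^{k-1}$.
\end{proof}

For rough localization we use random Fourier features \cite{rr}.

\begin{lemma}\label{lem:locate}
Let $\ell$ machines hold independent random vectors $W_j$, of any common dimension, with $\|W_j-w\|_2\le h$. Suppose that $h$ is known. In one round they can produce a public random function $\Phi$ with the following property. If $\mathcal G$ is a fixed finite set with $\dist(w,\mathcal G)\le h$, then with probability at least
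\[
1-e^{-c\ell}-2|\mathcal G|e^{-c\ell b}
\]
all maximizers of $\Phi$ over $\mathcal G$ lie within $23h$ of $w$.
\end{lemma}

\begin{proof}
Take independent public $\omega_{ji}\sim N(0,(10h)^{-2}I)$ and phases $\phi_{ji}$ uniform on $[0,2\pi]$. Machine $j$ sends conditionally independent signs $V_{j1},\dots,V_{jb}$ with means $\cos(\langle\omega_{ji},W_j\rangle+\phi_{ji})$. Put
\[
\Phi(q)=\frac2{\ell b}\sum_{j,i}V_{ji}\cos(\langle\omega_{ji},q\rangle+\phi_{ji}).
\]
Given the $W_j$, the summands are independent and bounded, and $\Phi(q)$ has mean
\[
\frac1\ell\sum_j\exp\Big(-\frac{\|W_j-q\|^2}{200h^2}\Big).
\]
By the inequalities of Markov and Hoeffding, with probability at least $1-e^{-c\ell}$ at least $4/5$ of the $W_j$ lie within $3h$ of $w$. The mean then exceeds $0.7$ if $\|q-w\|\le h$, and is below $0.4$ if $\|q-w\|>23h$. It remains to apply Hoeffding's inequality, with deviation $0.1$, at each $q\in\mathcal G$.
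\end{proof}

Let $C_0$ be a large constant, depending on $s$ or on $\alpha$. We distinguish two cases. In part (b) we may assume that $\eps\le1$, and we truncate all final estimates to $[-1,1]$.

\subsection{Case 1: $mb\le C_0d$}

Here $\lambda\lesssim\eps$. For part (a), the first machine rejects if $\dist(X^{(1)},\Theta_0)\ge C_\alpha\eps/2$. By Markov's inequality the risk is at most $8\lambda^2/(C_\alpha\eps)^2$, which is below $\alpha$ for large $C_\alpha$.

For part (b), machine $j$ applies Lemma \ref{lem:taylor} to its own $\lambda$-estimates and computes $W_j=F(\hat\mu_0)+\sum_k\hat a_k/k!$. Since $\lambda\lesssim1$,
\[
|\E W_j-F(\mu)|\lesssim\lambda^s,\qquad\|W_j-F(\mu)\|_3\le h:=C(\sigma+\lambda^s).
\]
Half of the machines apply Lemma \ref{lem:locate}, with an $h$-net of $[-1,1]$ of size $O(\sqrt n)$. Since $m\ge C_s\log(2n)$, this gives a public $q$ with $|q-F(\mu)|\le23h$, except with probability $O(1/n)$.

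The other machines transmit $Q((W_j-q)/h)$. The estimate is $q$ plus $h$ times the average of these values. By \eqref{quant} its root mean squared error is
\[
\lesssim\lambda^s+h/\sqrt m+n^{-1/2}\lesssim\eps^s+n^{-1/2}.
\]

\subsection{Case 2: $mb>C_0d$}

Now $\eps=\delta\le\lambda$ and $m>C_0$. Form $2r+3$ disjoint groups of $\ell=\lfloor m/(2r+3)\rfloor$ machines, taking $r=0$ in part (a).

\emph{Round 1.} The budget may be too small to describe a rough location of $\mu$ to an outsider. The machines can nevertheless agree on one by using their data as side information, as in \cite{mst}. The first group computes $\Phi$ from Lemma \ref{lem:locate}, with $W_j=X^{(j)}$ and $h=\lambda$. Put $K=50\sqrt{mb/d}$. Every machine $j$ lets $q_j$ be the lexicographically first maximizer of $\Phi$ among the points of $\sigma\mathbb Z^d$ within $K\lambda$ of $X^{(j)}$.

For the analysis, let $\mathcal G$ consist of the lattice points within $2K\lambda$ of $\mu$, and let $q$ be the first maximizer over $\mathcal G$. We have $\dist(\mu,\mathcal G)\le\lambda/2$, and a volume comparison gives $|\mathcal G|\le(9K)^d$. For large $C_0$ the failure probability in Lemma \ref{lem:locate} is therefore at most $Ce^{-cm}$. Moreover,
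\[
\Pr(\|X^{(j)}-\mu\|>K\lambda/2)=\Pr(\chi^2_d>625mb)\le e^{-mb}.
\]
Outside these events, the search set of each machine is contained in $\mathcal G$ and contains all maximizers over $\mathcal G$. So with probability at least $1-Ce^{-cm}$, all $q_j$ equal $q$ and $\|q-\mu\|\le23\lambda$.

It thus suffices to analyse an idealized protocol in which all machines use $q$, replaced by $\mu$ if $\|q-\mu\|>23\lambda$. This point is independent of the data and coins of the other groups, and we condition on it. The idealization changes each error probability by at most $\alpha/4$ in part (a), and the mean squared error by $O(1/n)$ in part (b).

\emph{Round 2.} By Lemma \ref{lem:vector}, $r+1$ groups produce independent $\delta$-estimates $\hat\mu_0,\dots,\hat\mu_r$, which all machines can compute. In part (a), a machine of the last group now announces whether $\dist(\hat\mu_0,\Theta_0)\ge C_\alpha\eps/2$, and Markov's inequality finishes the proof. In part (b), all machines compute the $\hat a_k$ of Lemma \ref{lem:taylor}. These satisfy $\|\hat a_k-a_k\|_3\lesssim\delta^k/\sqrt d$.

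\emph{Round 3.} A fresh group is assigned to each $k\in\{1,\dots,r\}$. Machine $j$ in this group evaluates the formula for $\hat a_k$, with $\hat\mu_1,\dots,\hat\mu_k$ replaced by its own $\lambda$-estimates. Call the result $W_j$ and put $h_k=\lambda^k/\sqrt d$. A $\delta$-estimate is also a $\lambda$-estimate, so Lemma \ref{lem:taylor} gives $\|W_j-\hat a_k\|_3\lesssim h_k$. With one bit per machine we obtain
\[
\tilde a_k=\hat a_k+\frac{h_k}{\ell}\sum_jQ\Big(\frac{W_j-\hat a_k}{h_k}\Big).
\]
Given the first two rounds, the summands are independent and $\tilde a_k$ has mean $a_k$. By \eqref{quant}, $\|\tilde a_k-a_k\|_2\lesssim h_k/\sqrt m$. Let $a_k^*$ be whichever of $\hat a_k$ and $\tilde a_k$ has the smaller error bound. Then $\|a_k^*-a_k\|_2\lesssim t_k$.

\emph{Round 4.} All machines can compute $F(\hat\mu_0)+\sum_ka_k^*/k!$. By Lemma \ref{lem:taylor} its error is $\lesssim\delta^s+\sum_{k\le r}t_k$. The last group writes its truncated value with precision $n^{-1/2}$, one bit per machine. This completes the proof. \qed

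\section{Lemmas for Theorems \ref{thm:test} and \ref{thm:lower}}\label{sec:lemmas}

We use two standard facts about deterministic protocols; see for instance \cite{how,barnes}. For a transcript $y$, let $A_{j,y}$ be the set of local observations that are consistent with the bits that machine $j$ wrote in $y$. Then $Y=y$ if and only if $X^{(j)}\in A_{j,y}$ for all $j$. Hence
\begin{equation}\label{product}
P_\theta(Y=y)=\prod_{j=1}^mg_{j,y}(\theta),\qquad g_{j,y}(\theta)=P_\theta(X^{(j)}\in A_{j,y}),
\end{equation}
and the local observations are independent given $(\theta,Y)$.

Second, fix the observations of the machines outside a set $J$. At most $2^{b|J|}$ transcripts are consistent with them. Integrating over these observations gives
\begin{equation}\label{count}
\sum_y\prod_{j\notin J}g_{j,y}(\theta)\le2^{b|J|}.
\end{equation}
In particular $E_\theta[1/g_{j,Y}(\theta)]\le2^b$, so by Jensen's inequality
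\begin{equation}\label{logg}
E_\theta\log(1/g_{j,Y}(\theta))\le b\log2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:info}}

The score of $Y$ is $\sum_jv_j$, where $v_j=E_\theta[Z^{(j)}\mid Y]$. Conditioning a standard normal vector on an event of probability $g$ produces a mean $v$ with $e^{\|v\|^2}\le e^{\|v\|^2/2}/g$, by Jensen's inequality. So \eqref{logg} gives $E_\theta\|v_j\|^2\le2b$. For $i\ne j$, conditional independence gives $E_\theta\langle v_i,v_j\rangle=\E\langle Z^{(i)},Z^{(j)}\rangle=0$. This proves the first claim.

Put $f_y(\theta)=P_\theta(Y=y)$. The Gaussian logarithmic Sobolev inequality \cite{blm} yields
\[
I(\theta;Y)=\sum_y\operatorname{Ent}_{\Pi_\tau}(f_y)\le\frac\tau2\int\sum_y\frac{\|\nabla f_y\|^2}{f_y}\,d\Pi_\tau\le\tau mb .
\]
\qed

\subsection{Proof of Lemma \ref{lem:cover}}

Put $\eta=\zeta/(m2^b)$ and $a_0=\log M+m\log(1/\eta)$. Let $\mathcal H$ be the class of functions
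\begin{equation}\label{class}
\theta\mapsto M\wedge\exp\Big(a+\sum_{j=1}^m\log\big(\eta+P_\theta(A_j)\big)\Big),
\end{equation}
where $a\ge0$ and $A_1,\dots,A_m$ are measurable subsets of the local sample space. All $a\ge a_0$ give the constant function $M$, so we may restrict to $a\le a_0$. Define
\begin{equation}\label{Delta}
\Delta=\sup_{h\in\mathcal H}\int h\,d(\Pi-\Pi^N)\ \ge0 .
\end{equation}
The sets $A_j$ can be restricted to a countable generating algebra, so $\Delta$ is measurable. The class $\mathcal H$ does not refer to any protocol.

\emph{Proof of \eqref{EDelta}.} Let $\theta_1,\dots,\theta_N$ be the draws and let $R_1,\dots,R_N$ be independent Rademacher variables. For a class $\mathcal K$ put
\[
\operatorname{Rad}(\mathcal K)=\E\sup_{h\in\mathcal K}\frac1N\sum_iR_ih(\theta_i).
\]
By symmetrization, $\E\Delta\le2\operatorname{Rad}(\mathcal H)$. The functional $\operatorname{Rad}$ is additive over sums of classes. By the contraction principle \cite{lt}, composing a class with an $L$-Lipschitz function multiplies it by at most $L$.

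The map $u\mapsto M\wedge e^u$ is $M$-Lipschitz, and $u\mapsto\log(\eta+u)$ is $\eta^{-1}$-Lipschitz on $[0,\infty)$. Therefore
\[
\operatorname{Rad}(\mathcal H)\le M\Big(\frac{a_0}{\sqrt N}+\frac m\eta\,\E\sup_A\frac1N\sum_iR_iP_{\theta_i}(A)\Big).
\]
The last expectation is at most
\[
\int\E\Big|\frac1N\sum_iR_ip_{\theta_i}\Big|\,d\nu\le\frac\kappa{\sqrt N}.
\]
Since $a_0\le\log M+m/\eta$ and $\kappa\ge1$, we obtain \eqref{EDelta}.

\emph{Proof of \eqref{cover}.} Fix a protocol, which may depend on the draws. Put
\[
f_y=\prod_jg_{j,y},\qquad\tilde f_y=\prod_j(\eta+g_{j,y}),\qquad\bar f_y=\int f_y\,d\Pi .
\]
Expanding the product and using \eqref{count}, we find for every $\theta$ that
\begin{equation}\label{eta}
\sum_y\big(\tilde f_y(\theta)-f_y(\theta)\big)\le(1+\eta2^b)^m-1\le e^\zeta-1\le2\zeta .
\end{equation}
If $\bar f_y>0$, the function $M\wedge(\tilde f_y/\bar f_y)$ belongs to $\mathcal H$. With $L_y=f_y/\bar f_y$ it follows that
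\[
\int\tilde f_y\,d\Pi^N\ge\bar f_y\Big(\int(M\wedge L_y)\,d\Pi-\Delta\Big)
=\bar f_y\Big(1-\int(L_y-M)_+\,d\Pi-\Delta\Big).
\]
We sum over $y$ and use \eqref{eta}. This gives
\[
\|P^Y_\Pi-P^Y_{\Pi^N}\|_{TV}=\sum_y\Big(\bar f_y-\int f_y\,d\Pi^N\Big)_+\le\Pr(L_Y(\theta)>M)+\Delta+2\zeta,
\]
where the probability is computed under $\theta\sim\Pi$. Finally, $\E\log L_Y(\theta)=I(\theta;Y)$, and the negative part of $\log L_Y(\theta)$ has mean at most $1/e$. Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}

Put $c_0=1/6000$, $c=\zeta c_0^2/2$ and $M=e^{c_0d}$, so that $\sqrt N\asymp M^{15}$. A Gaussian integral gives
\begin{equation}\label{kappa}
\kappa=(1+2\tau)^{d/4}\le e^{\tau d/2}\le M .
\end{equation}
Bounding the pointwise variance of the empirical mixture also gives
\begin{equation}\label{single}
\E\int\Big|\int p_\theta\,d(\Pi_\tau^N-\Pi_\tau)\Big|\,d\nu\le\kappa/\sqrt N .
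\end{equation}

Suppose first that $b>c_0d$, so that $m\tau\le c_0$. Apply \eqref{single} to the sufficient statistic $m^{-1/2}\sum_jX^{(j)}$, for which $\tau$ is replaced by $m\tau$. The expected total variation distance between the laws of the full data is then at most $M/\sqrt N$. This tends to zero as $d\to\infty$, and the claim follows.

Now let $b\le c_0d$, so that $2^b\le M$. By Lemma \ref{lem:info}, the first term in \eqref{cover} is at most $\zeta$ for large $d$. It remains to show that $\E\Delta\to0$ as $d\to\infty$, uniformly in the other parameters. If $m\le M^5$ this follows from \eqref{EDelta}, which gives $\E\Delta\lesssim M^{-2}/\zeta$.

Let $m>M^5$. We bound \eqref{Delta} directly. Write a member of the class \eqref{class} as $M\wedge e^u$, and let $u_2$ be the second-order Taylor polynomial of $u$ at $0$. For $g(\theta)=P_\theta(A)$, a derivative of order $k\le3$ along a unit vector is the integral over $A$ of a Hermite polynomial. By H\"older's inequality it is at most $Cg^{23/24}$ in absolute value. The third directional derivatives of $\log(\eta+g)$ are therefore bounded by $C\eta^{-1/8}\le C\zeta^{-1/8}m^{1/4}$.

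Since $\tau\le d/m$, we find on the ball $\|\theta\|^2\le2\tau d$ that
\[
|u-u_2|\le C\zeta^{-1/8}m^{5/4}(d^2/m)^{3/2}=C\zeta^{-1/8}d^3m^{-1/4}.
\]
The complement of this ball has prior mass at most $e^{-0.09d}$.

The functions $M\wedge e^{P}$, with $P$ a polynomial of degree at most two, form a VC-subgraph class of index $O(d^2)$ that is bounded by $M$. The expected supremum of $|\int h\,d(\Pi_\tau-\Pi_\tau^N)|$ over such a class is $O(Md/\sqrt N)$; see \cite[Sections 2.6 and 2.14]{vw}. Altogether,
\[
\E\Delta\lesssim M\Big(\frac d{\sqrt N}+\zeta^{-1/8}d^3M^{-5/4}+e^{-0.09d}\Big),
\]
which tends to zero. \qed

\subsection{Proof of Lemma \ref{lem:bilinear}}

We may assume that the protocol is deterministic. Write $\theta=\sqrt\tau(G,G')$, with $G,G'\in\R^{d/2}$. We show that every function $\hat Q$ of $Y$ satisfies $\E(\hat Q-\langle G,G'\rangle)^2\ge d/232$.

One would like to perturb $G$ in the direction $G'$. An interactive protocol can, however, learn part of $G'$ and then measure $G$ very accurately along that part. We therefore first remove from $G'$ what the transcript knows.

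\emph{Step 1: the direction.} Given $Y$, let $\xi=\xi(G',Y)$ be the image of $G'$ under the optimal transport map from its conditional law to $N(0,I_{d/2})$. Then $\xi$ is standard normal and independent of $Y$. Talagrand's inequality \cite{tal} bounds the quadratic transport cost to the standard normal law by twice the Kullback--Leibler divergence. With Lemma \ref{lem:info} this gives $\E\|\xi-G'\|^2\le2I(G';Y)\le2\tau mb\le d/2$. Hence
\begin{equation}\label{corr}
\E\langle\xi,G'\rangle=\frac d2-\frac12\E\|\xi-G'\|^2\ge\frac d4 .
\end{equation}

\emph{Step 2: the van Trees argument.} Let $\pi$ be the conditional density of $G$ given $(G',Y)$, and put $\Psi=-\langle\xi,\nabla\log\pi(G)\rangle$. By \eqref{product}, $\pi$ is proportional to the standard normal density times $\prod_jg_{j,Y}(\theta)$. The first two derivatives of $\log g_{j,Y}$ grow at most polynomially, so we may integrate by parts in $G$. This gives
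\[
\E\big[(\langle G,G'\rangle-\hat Q)\Psi\big]=\E\langle\xi,G'\rangle,\qquad
\E\Psi^2=\frac d2+\tau\sum_{j=1}^m\E\,\xi^\top H_j\xi,
\]
where $H_j$ is the block of $-\nabla^2\log g_{j,Y}(\theta)$ that corresponds to $\theta'$. We prove below that
\begin{equation}\label{Hj}
\E\,\xi^\top H_j\xi\le24b+8\tau d .
\end{equation}
Then $\E\Psi^2\le d/2+6d+8d$. The lemma follows from \eqref{corr} and the Cauchy--Schwarz inequality.

\emph{Step 3: replacing $H_j$ by a function of local data.} Fix $j$ and split the noise. Write $X^{(j)}=W+V/\sqrt2$, where $W\mid\theta\sim N_d(\theta,I_d/2)$ and $V$ is an independent standard normal vector. Put $h_y(w)=\Pr(w+V/\sqrt2\in A_{j,y})$. Then $g_{j,y}(\theta)=E_\theta h_y(W)$, and differentiating twice gives
\[
\nabla^2\log g_{j,Y}(\theta)=\E[\nabla^2\log h_Y(W)\mid\theta,Y]+\Cov(\nabla\log h_Y(W)\mid\theta,Y).
\]
Moreover, $\nabla^2\log h_Y(W)=2\Cov(V\mid W,Y)-2I_d$.

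Let $v$ and $\Sigma$ be the conditional mean and covariance of the first half of $V$, given $(W,Y)$. Let $s_i$ be the eigenvalues of $\Sigma$. Define $B$ as the symmetric matrix with the same eigenvectors and with eigenvalues $1-(s_i\wedge2)$. Then $B$ is a function of $(W,Y)$ and $\|B\|\le1$. In the positive semidefinite order,
\begin{equation}\label{HB}
H_j\preceq2\,\E[B\mid\theta,Y].
\end{equation}

The conditional law of $V$ has Kullback--Leibler divergence $L=\log(1/h_Y(W))$ from the standard normal law. The argument for \eqref{logg}, applied given $(\theta,W)$, shows that $\E L\le b\log2$. Normal laws maximize entropy for a given covariance, so
\[
2L\ge\|v\|^2+\sum_i(s_i-1-\log s_i).
\]
We have $4(x-1-\log x)\ge(x-1)^2\wedge|x-1|$ for $x>0$. Also $\E\tr(I-\Sigma)=\E\|v\|^2$ by the law of total variance. It follows that
\begin{equation}\label{Bbounds}
\E\|B\|_F^2\le8\,\E L,\qquad
\E\tr B=\E\|v\|^2+\E\sum_i(s_i-2)_+\le8\,\E L .
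\end{equation}

\emph{Step 4: one machine knows little about $\xi$.} By data processing and the chain rule,
\[
I(\xi;W\mid Y)\le I(\theta;W\mid Y)\le I(W;\theta)+I(W;Y\mid\theta)\le\tau d+b\log2 .
\]
Here we used $I(W;\theta)=\frac d2\log(1+2\tau)$ and $I(W;Y\mid\theta)=\E\log(h_Y(W)/g_{j,Y}(\theta))$, together with \eqref{logg}.

For a standard normal vector $Z$ and a fixed symmetric $B$ with $\|B\|\le1$,
\[
\log\E\exp\big((Z^\top BZ-\tr B)/4\big)\le\|B\|_F^2/8 .
\]
Apply the variational formula for the Kullback--Leibler divergence \cite{blm} to the law of $\xi$ given $(W,Y)$. Since $\xi$ is standard normal given $Y$, we obtain with \eqref{Bbounds} that
\[
\E\,\xi^\top B\xi\le\E\tr B+\tfrac12\E\|B\|_F^2+4I(\xi;W\mid Y)\le16b\log2+4\tau d .
\]
As $\xi$ is a function of $(\theta,Y)$, this and \eqref{HB} prove \eqref{Hj}. \qed

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

The assumption $n\le dm$ means that $\lambda\ge1$. By Theorem \ref{thm:lower} we may assume that $\delta\le1$, and the claimed rate is then $\delta/\sqrt d+\delta^s$.

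For the upper bound, apply Lemma \ref{lem:vector} with $q=0$ to $r+1$ groups at once. Then use the estimator $F(\hat\mu_0)+\sum_k\hat a_k/k!$ of Lemma \ref{lem:taylor}.

For the lower bound, only the term $\delta/\sqrt d$ remains to be proved. For bounded $d$ it is of the order $n^{-1/2}$. So let $d$ be large and, as before, even. Write $d=2p$ and $\mu=(\mu',\mu'')$. We let $\mu''$ encode which coordinate of $\mu'$ has to be estimated.

Draw sets $\Gamma_1,\dots,\Gamma_p\subset\R^p$, each consisting of $\lfloor e^{p/200}/p\rfloor$ independent $N_p(0,(c_0/d)I_p)$ points, with $c_0=1/6000$. Let $Q_i$ be the law of the second half of a local observation when $\mu''$ is uniform on $\Gamma_i$. Let $\bar Q$ be its law under the normal prior. After division by $\sigma$ the prior variance is $c_0/\lambda^2\le c_0$. By \eqref{geometry}, \eqref{kappa} and \eqref{single}, we can fix a realization in which all points have squared norm at most $c_0$, their mutual distances are at least $\rho=\sqrt{c_0}/2$, and
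\begin{equation}\label{Qi}
\sum_{i=1}^p\|Q_i-\bar Q\|_{TV}\le1 .
\end{equation}
With $\psi$ as in the proof of Theorem \ref{thm:lower}, a constant multiple of
\[
F(\mu)=\sum_{i=1}^p\sum_{v\in\Gamma_i}\sin(\mu_i')\,\psi\big(\|\mu''-v\|^2/\rho^2\big)
\]
belongs to $\mathcal F_s$.

Let $i$ be uniform on $\{1,\dots,p\}$ and let $\mu''$ be uniform on $\Gamma_i$. Independently, give the coordinates of $\theta'=\mu'/\sigma$ independent densities $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a^2=d/(mb)$. Then $\|\mu\|^2\le\delta^2/2+c_0\le1$ and $F(\mu)=\sin(\sigma\theta_i')$.

Consider a deterministic one-round protocol. Let $J_{j,i}(\theta',x'')$ be the Fisher information about $\theta_i'$ in the message of machine $j$, when the second half of its observation is fixed at $x''$. Then $0\le J_{j,i}\le1$, and $\sum_iJ_{j,i}\le2b$ by Lemma \ref{lem:info}.

Revealing $x''$ can only increase the Fisher information, and the messages are independent given $\theta$. By \eqref{Qi}, the Fisher information about $\theta_i'$ in the transcript, averaged over $i$ and $\mu''$, is therefore at most
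\[
\sum_{j=1}^m\frac1p\sum_{i=1}^p\int J_{j,i}\,dQ_i\le\frac{m(2b+1)}p\le\frac{6mb}d .
\]
We apply the van Trees inequality \cite{gl} given $i$, $\mu''$ and the other coordinates of $\theta'$, and then Jensen's inequality. The Bayes risk for estimating $\theta'_i$ is thus at least $(\pi^2/a^2+6mb/d)^{-1}\asymp d/(mb)$. The sine has a Lipschitz inverse on $[-1,1]$, so
\[
\mathcal E_s^{\rm one}\gtrsim\sigma\sqrt{d/(mb)}=\delta/\sqrt d .
\]
\qed

\end{document}
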